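\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{asu}{\sc Assumption}
\newtheorem{thm}{\sc Theorem}
\newtheorem{pro}{\sc Proposition}
\newtheorem{lem}{\sc Lemma}
\newtheorem{rem}{\sc Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\T}{\mathcal T}
\newcommand{\W}{\mathcal W}
\newcommand{\CC}{\mathcal C}
\newcommand{\BB}{\mathcal B}
\newcommand{\dd}{\mathrm d}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{On the Sharp Detection Boundary for the Dependence of Many Volatilities with Application to Test for a Common Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine exactly how weak the dependence among the volatilities of $d$ assets can be and still be detected from $n$ high-frequency returns on a fixed time interval. Volatilities are log-normal, $d\to\infty$ with $d\le n^{1-\epsilon}$, and the price correlations and leverage effects are unknown and unrestricted. We first find the limit of the minimax power against general dependence and give a feasible test that attains it. We then find the limit against a common volatility factor, which has a phase transition at an explicit strength. In both problems the returns are worth $\gamma\sqrt{n/8}$ direct observations of the volatility shocks, where $\gamma$ is the volatility of volatility. Although price correlation makes the errors of the volatility proxies strongly dependent, it costs nothing, not even in the constant: uncorrelated prices are the least favourable case. The lower bounds hold for all tests in the continuous-time model.
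\end{abstract}

\section{Introduction}

The volatilities of different assets tend to rise and fall together, and the extent to which they do limits the diversification of volatility risk. High-frequency prices are the natural source of evidence on this co-movement. Since volatility is latent, the evidence must be extracted from noisy proxies. For one asset, Todorov and Tauchen (2012) recover the distribution of volatility through its Laplace transform, and Li et al.\ (2013) through its occupation time. The size of volatility shocks is harder to learn. On a fixed interval it can be estimated only at the rate $n^{-1/4}$, see Hoffmann (2002) and Vetter (2015).

For two assets, Feng et al.\ (2025) introduce the realized joint Laplace transform and use it to test whether the volatilities are independent. The main obstacle is that correlated prices produce correlated proxies even when the volatilities are independent. They remove this effect by pairing a return of one asset with the next return of the other. Christensen et al.\ (2026) estimate the copula of two volatilities. The inference on dependence in both papers relies on a long time span and weakly dependent volatility. On a fixed span, Kalnina and Tewou (2025) estimate quadratic covariations between volatilities for a fixed number of assets.

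Feng et al.\ (2025) leave the case of many assets open, although this is the setting of the volatility factor models that motivate the question, such as Ding et al.\ (2025). To our knowledge, it is also unknown how much dependence any test can detect, and how much is lost because the price correlation is unknown. A severe loss is to be expected. A market factor in prices puts a common factor into the errors of the proxies, and these errors do not average out across assets.

We show that there is no loss. Let $I+A$ be the correlation matrix of the shocks to the log-volatilities, let $\gamma$ be a lower bound for the volatilities of volatility, and put
\begin{equation}\label{K}
K_n=\gamma\sqrt{n/8}.
\end{equation}
Consider tests of level $\alpha$ and their worst-case power over all price correlations and leverage effects. Write $\Phi$ for the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. Against $\sum_{j,j'}A_{jj'}^2\ge cd/K_n$, the best such power converges to
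\[
\Phi(c/2-z_\alpha).
\]
Thus the boundary for the root mean square correlation is of order $d^{-1/2}n^{-1/4}$. Against one common factor with unknown loadings and the same strength, the best power converges to
\[
\Phi\Big(\sqrt{-\tfrac12\{c+\log(1-c)\}}-z_\alpha\Big)\ \text{ if }c<1,\qquad\text{and to }1\text{ if }c\ge1 .
\]

Both curves are known for directly observed independent Gaussian vectors. The first is the power of the test of Cai and Ma (2013), see also Chen et al.\ (2010) and Hansen et al.\ (2026). The second is the envelope of Onatski et al.\ (2013), and its threshold is that of Baik et al.\ (2005). What is new is that they describe latent volatilities, with the sample size \eqref{K} and a nuisance parameter of dimension of order $d^2$. The upper bounds rest on an estimator whose bandwidth is a matrix, and on a trace inequality that makes uncorrelated prices the worst case. The lower bounds rest on a simulation of the returns from Gaussian data with almost the same information. The equivalence theory of Grama and Nussbaum (1998) does not give this, since it treats one path with smoothness above $1/2$.

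Several tools are borrowed. The sine transform is that of Rei\ss{} (2011), and the matrix weights follow the local method of moments of Bibinger et al.\ (2014), both designed for noisy prices. Matching cycle statistics to a second moment is due to Janson (1995), and was used for spiked matrices by Banerjee and Ma (2022). Conditioning in the second moment is used as in Perry et al.\ (2018). One step of our simulation is related to the rejection kernels of Brennan et al.\ (2018).

Section \ref{setup} gives the model and the estimator. Section \ref{asymptotic} treats general dependence, and Section \ref{factor} treats a common factor. Section \ref{robust} adds drifts and price jumps. Section \ref{conclusion} concludes, and the proofs are in the Appendix.

\section{Setup}\label{setup}

We observe $X=(X^1,\dots,X^d)$ at the times $0,1/n,\dots,1$, where
\begin{equation}\label{model}
\dd X^j_t=\sigma^j_t\,\dd W^j_t,\qquad \log\sigma^j_t=\log\sigma^j_0+\gamma_jB^j_t,\qquad j=1,\dots,d.
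\end{equation}

\begin{asu}\label{asu1}
$(W,B)$ is a $2d$-dimensional Brownian motion with standard components and a constant correlation matrix. The $\sigma_0^j$ are positive constants, and $\gamma\le\gamma_j\le\bar\gamma$ for fixed $0<\gamma\le\bar\gamma<\infty$.
\end{asu}

Let $R$ be the correlation matrix of $W$ and $I+A$ that of $B$. The volatilities are mutually independent if and only if
\[
H_0:\ A=0.
\]
The matrix $R$ may be singular, and any price may be correlated with any volatility. All parameters are unknown and may vary with $n$.

\begin{asu}\label{asu2}
$d=d_n\to\infty$, and $d\le n^{1-\epsilon}$ for some $\epsilon\in(0,1)$.
\end{asu}

For a vector, matrix or tensor, $\|\cdot\|$ is the square root of the sum of the squared entries. The operator norm is $\|\cdot\|_\op$.

We now construct the estimator. Fix $0<\delta\le\epsilon/20$, and let $k=M=\lfloor n^\delta\rfloor$ and $m=\lfloor n/\{k(M+1)\}\rfloor$. Group the returns into cells of $k$ returns, and the cells into blocks $0,1,\dots,M$ of $m$ cells each. For cell $i=1,\dots,m$ of a given block, let
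\[
Y_i^j=\tfrac12\log\big(\text{sum of the squared returns of $X^j$ in the cell}\big),
\]
and let $D_i=Y_{i+1}-Y_i$ for $i<m$. For $l=1,\dots,m-1$, define
\[
\phi_l(i)=\sqrt{\frac2m}\sin\frac{\pi li}{m},\qquad \lambda_l=4\sin^2\frac{\pi l}{2m},\qquad z_l=\sum_{i=1}^{m-1}\phi_l(i)D_i .
\]

Block $0$ is a pilot sample. Let $\hat g_j^2$ be the average of its $(z_l^j)^2$ over $l\le n^{1/4}$, let $\hat G=\diag(\hat g_j)$, and compute from it the bandwidth matrix
\begin{equation}\label{T}
\T=\bigg[\hat G^{-1}\bigg\{\frac1{2(m-1)}\sum_{i=1}^{m-1}D_iD_i^\top+\frac{I}{k\log n}\bigg\}\hat G^{-1}\bigg]^{1/2}.
\end{equation}
Its eigenvalues are $\tau_1,\dots,\tau_d$, and $\tau=\|\T\|$. The matrix $\T^2$ estimates the covariance of the proxy errors, in units of the volatility shock over one cell.

In each block $r=1,\dots,M$, first replace $Y_i$ by $\hat G^{-1}Y_i$. With $P_l=(I+\lambda_l\T^2)^{-1}$, let $\hat\Gamma_r$ be the solution of
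\begin{equation}\label{est}
\sum_lP_l\hat\Gamma_rP_l=\sum_lP_l\big(z_lz_l^\top+\lambda_l\hat C\big)P_l,\qquad
\hat C=\sum_{i=1}^{m-2}\frac{D_iD_{i+1}^\top+D_{i+1}D_i^\top}{2(m-2)} .
\end{equation}
In the eigenbasis of $\T$ this equation is solved entry by entry. Our estimator $\hat A_r$ of $A$ is $\hat\Gamma_r$ with its diagonal, in the original basis, set to zero.

\section{Asymptotic results}\label{asymptotic}

We first explain why price correlation does no harm. In the eigenbasis of $\T$, the entries of $\hat\Gamma_r$ are nearly uncorrelated under $H_0$, and entry $(a,b)$ has variance close to $2(\tau_a+\tau_b)/m$. The variance of a sum of squared entries is therefore governed by
\begin{equation}\label{key}
\sum_{a,b}(\tau_a+\tau_b)^2=2d\tr\T^2+2(\tr\T)^2\le4d\tr\T^2 .
\end{equation}
To first order $\tr\T^2$ does not depend on $R$, because it adds up the error variances of single assets. Equality holds in \eqref{key} when the errors are uncorrelated and of equal size.

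Let $\W F=\T^{1/2}F\T^{1/2}/\tau$ and $u=\tau/(mM)$. Define
\[
U=\sum_{r\ne s}\frac{\tr(\hat A_r\hat A_s)}{M(M-1)},\qquad
U'=\sum_{r\ne s}\frac{\tr\{(\W\hat A_r)(\W\hat A_s)\}}{M(M-1)},\qquad
\hat s^2=\frac{32\{d\tau^2+(\tr\T)^2\}}{(mM)^2}.
\]
The critical region of our test is
\begin{equation}\label{test}
\{U>z_\alpha\hat s\}\cup\mathcal E,\qquad \mathcal E=\{U/\sqrt d+U'>u\log d\}.
\end{equation}
The event $\mathcal E$ is a power enhancement in the sense of Fan et al.\ (2015). It catches dependence that is concentrated in the noisiest directions, where it would inflate the variance of $U$.

To state the power, put
\[
\Xi_{jj'}=\frac{\gamma^2R_{jj'}^2}{\gamma_j\gamma_{j'}},\qquad
\varkappa^2=\frac12\bigg\{\frac{\tr\Xi}d+\Big(\frac{\tr\Xi^{1/2}}d\Big)^2\bigg\},\qquad
\mu_n=\frac{K_n\|A\|^2}{2\varkappa d}.
\]
By the Cauchy--Schwarz inequality $\varkappa\le1$, with equality if and only if $R=I$ and all $\gamma_j=\gamma$.

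\begin{thm}\label{thm1}
Under Assumptions \ref{asu1} and \ref{asu2}, the following hold uniformly in all parameters.
\begin{enumerate}
\item[(i)] Under $H_0$, $U/\hat s$ converges in law to $N(0,1)$ and $\PP(\mathcal E)\to0$.
\item[(ii)] For any $A$, the test \eqref{test} rejects with probability at least $\Phi(\mu_n-z_\alpha)-o(1)$.
\end{enumerate}
\end{thm}

\begin{rem}
If all $\gamma_j=\gamma$ and all price correlations equal $r\in[0,1]$, then $\varkappa^2\to1-r^2/2$. The error covariance has an eigenvalue of order $d$ for $r>0$, and yet the power guarantee improves with $r$.
\end{rem}

Next, we show that the worst-case power cannot be improved. Call the model \emph{basic} if $R=I$, $W$ is independent of $B$, $\sigma_0^j=1$ and $\gamma_j=\gamma$. In this model the returns can be simulated from Gaussian data.

\begin{pro}\label{pro1}
Consider the basic model under Assumption \ref{asu2}, and fix $\eta>0$. There are weights $w_1,\dots,w_n\in[0,1]$ with $\sum_lw_l^2\sim\sqrt{1+\eta}\,K_n$ and a Markov kernel, both free of $A$, such that the kernel maps $\bigotimes_lN(0,I+w_lA)$ to within $o(1)$ of the law of the returns in total variation, uniformly in $A$.
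\end{pro}

For a set $\mathcal A$ of alternatives and $\alpha\in(0,1)$, define the minimax power
\[
\mathcal P_n(\mathcal A)=\sup_\varphi\ \inf_{A\in\mathcal A}\E\varphi .
\]
The supremum is over all tests of level $\alpha$ based on the observed prices. Both the level and the infimum range over all nuisance parameters allowed by Assumption \ref{asu1}.

\begin{thm}\label{thm2}
Under Assumptions \ref{asu1} and \ref{asu2}, for every $c>0$,
\[
\mathcal P_n\big(\{A:\|A\|^2\ge cd/K_n\}\big)\longrightarrow\Phi(c/2-z_\alpha).
\]
The test \eqref{test} attains this limit for all $c$ at once. The limit is unchanged if the model is known to be basic.
\end{thm}

\section{Test for a common volatility factor}\label{factor}

Suppose that $B^j=\beta_jF+(1-\beta_j^2)^{1/2}B'^j$ for independent Brownian motions $F,B'^1,\dots,B'^d$. Neither the signs nor the sizes of the loadings are known. We only require that no single asset carries the factor, and set
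\[
\mathcal A(c)=\Big\{\beta\beta^\top-\diag(\beta_j^2):\ \|\beta\|^4\ge\frac{cd}{K_n},\quad \max_j\beta_j^2\le1\wedge\frac{\|\beta\|^2}{\log d}\Big\}.
\]

This structure is detected by higher powers of $A$. Let $\Pi$ be the projection on the eigenvectors of $\T$ with $\tau_a\le d^{-1/8}\tau$. Let $\mathcal S$ be the matrix with entries $2(\tau_a+\tau_b)/(mM)$, indexed by these eigenvectors. For $p\ge2$, define
\[
U_p=\text{the average of }\tr\big(\Pi\hat A_{r_1}\Pi\hat A_{r_2}\cdots\Pi\hat A_{r_p}\big)\text{ over distinct }r_1,\dots,r_p .
\]
Put $\rho^2=4u\sqrt d$ and $\nu_p=2p\tr(\mathcal S^p)/\rho^{2p}$. By \eqref{key}, $\|\mathcal S\|\le\rho^2$, so that $0\le\nu_p\le2p$. For $c\in(0,1)$ and an integer $N\ge2$, let
\[
\Lambda_N=\sum_{p=2}^N\frac{c^{p/2}}{2p}\,\frac{U_p}{\rho^p},\qquad \hat s_N^2=\sum_{p=2}^N\frac{c^p\nu_p}{4p^2},
\]
and use the critical region
\begin{equation}\label{test2}
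\{\Lambda_N>z_\alpha\hat s_N+1/N\}\cup\{U>N\hat s\}\cup\mathcal E .
\end{equation}

\begin{thm}\label{thm3}
Let Assumptions \ref{asu1} and \ref{asu2} hold, and let $\mu(c)=[-\{c+\log(1-c)\}/2]^{1/2}$. Then
\[
\mathcal P_n(\mathcal A(c))\longrightarrow
\begin{cases}\Phi(\mu(c)-z_\alpha),&0<c<1,\\ 1,&c\ge1.\end{cases}
\]
The limit is unchanged if the model is known to be basic. For $c<1$ and large fixed $N$, the test \eqref{test2} has asymptotic level at most $\alpha$, and its asymptotic worst-case power tends to this limit as $N\to\infty$.
\end{thm}

\begin{rem}
In the minimax sense, a factor can be detected with vanishing errors of both kinds exactly when $\sum_j\beta_j^2$ reaches $8^{1/4}\gamma^{-1/2}d^{1/2}n^{-1/4}$. For each $N$, the test \eqref{test2} is computable in polynomial time.
\end{rem}

\section{Drifts and price jumps}\label{robust}

For a smaller range of $d$, the test \eqref{test} needs no change under mean reversion, smooth intraday patterns, risk premia and price jumps. Let $(W,B)$ be a Brownian motion for a filtration $(\mathcal F_t)$, let $\sigma_0$ be $\mathcal F_0$-measurable, and let
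\begin{equation}\label{model2}
\dd X_t^j=\sigma_t^j(b_t^j\,\dd t+\dd W_t^j)+\dd J_t^j,\qquad
\dd\log\sigma_t^j=\tilde b_t^j\,\dd t+\gamma_j\,\dd B_t^j .
\end{equation}

\begin{asu}\label{asu3}
The processes $b^j$ and $\tilde b^j$ are progressively measurable, and $J^j$ is piecewise constant. For every $q\ge1$, the following are bounded in $L^q$, uniformly in $n,j,s,t$:
\[
|b_t^j|+|\tilde b_t^j|,\qquad \frac{|b_t^j-b_s^j|+|\tilde b_t^j-\tilde b_s^j|}{|t-s|^{1/2}},\qquad \sum_{t\le1:\ \Delta J_t^j\ne0}\Big(1+\frac{|\Delta J^j_t|}{\sigma_t^j}\Big).
\]
\end{asu}

This covers $d$-dimensional versions of the exponential Ornstein--Uhlenbeck models in Examples 1 and 2 of Feng et al.\ (2025). Independence of the volatilities still implies $A=0$.

\begin{thm}\label{thm4}
Let Assumption \ref{asu3} hold, let $d\to\infty$ with $d\le n^{1/8}$, and let $\delta$ be smaller than a suitable absolute constant. Then Theorem \ref{thm1} holds in the model \eqref{model2}.
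\end{thm}

\section{Conclusion}\label{conclusion}

We have found the exact limiting minimax power for testing the independence of many volatilities on a fixed time interval, against general dependence and against a common factor. Unknown price correlations and leverage effects do not reduce it.

The results are asymptotic and have limits. The correlations and the volatilities of volatility are constant, and there is no microstructure noise. Drifts and jumps are covered only for $d\le n^{1/8}$. We do not claim that the tests are optimal at each particular $R\ne I$. That question, the case $d\ge n$, and time-varying coefficients remain open.

\section{Appendix: proofs}

We argue along an arbitrary sequence of parameters and pass to subsequences when convenient, which gives uniformity. Constants $C$, and those implied by $\lesssim$ and $\asymp$, do not depend on $n$. A bar over a random vector or matrix denotes an independent copy. We use three standard facts.
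\begin{enumerate}
\item[(F1)] On a sum of Wiener chaoses of bounded order, all $L^q$ norms are equivalent (Janson, 1997, Theorem 5.10).
\item[(F2)] A complete contraction of tensors, in which each index is shared by two different tensors, is at most the product of their norms. To see this, merge two tensors at a time by the Cauchy--Schwarz inequality.
\item[(F3)] For a random matrix $Z$, let $\tn Z=\|\E Z\otimes Z\|^{1/2}=(\E\langle Z,\bar Z\rangle^2)^{1/4}$. This is the Schatten $4$-norm of the map $F\mapsto\langle F,Z\rangle\in L^2$. Hence it is a norm, $\|\E Z\otimes Z'\|\le\tn Z\,\tn{Z'}$, and $\tn{\mathcal LZ}\le\|\mathcal L\|_\op\tn Z$ for linear $\mathcal L$. Centring does not increase it, and $\tn{\sum Z_i}^2\le\sum\tn{Z_i}^2$ for independent centred $Z_i$.
\end{enumerate}

Let $\ell=k/n$. For a cell starting at time $t_i$, define by integrals over its $s$-th sampling interval
\[
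x_s^j=\sqrt n\int e^{\gamma_j(B_t^j-B_{t_i}^j)}\dd W_t^j,\qquad g_s^j=\sqrt n\int\dd W^j_t .
\]
Before rescaling, $Y_i^j=\log\sigma^j_{t_i}+\frac12\log\ell+\varepsilon_i^j$, where $\varepsilon_i^j=\frac12\log(1+y)$ and $y=k^{-1}\sum_s(x_s^j)^2-1$. Thus
\begin{equation}\label{D}
D_i=\zeta_i+\varepsilon_{i+1}-\varepsilon_i ,
\end{equation}
where $\zeta_i$ is the increment of $\log\sigma$ over the cell, and the pairs $(\zeta_i,\varepsilon_i)$ are i.i.d.

In every $L^q$, the exponent in $x_s^j$ is $O(\ell^{1/2})$ and $y$ is $O(k^{-1/2})$. Replace the exponential and the logarithm by Taylor polynomials of a large fixed degree. With probability tending to one, this changes all $\varepsilon_i^j$ by less than any prescribed negative power of $n$. Given the pilot, our statistics are polynomials in the $D_i$ whose coefficients are bounded by powers of $n$, so the change is negligible. \emph{From now on $\varepsilon_i$ denotes this polynomial version}, so that (F1) applies. Write $\varepsilon_i=\varepsilon_i'+\varepsilon_i''$, where $\varepsilon_i'$ is obtained by putting $g_s^j$ in place of $x_s^j$. Then
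\begin{equation}\label{eps}
\varepsilon_i'^{\,j}=\frac1{2k}\sum_s\{(g_s^j)^2-1\}+O_{L^2}(k^{-1}),\qquad \varepsilon_i''^{\,j}=O_{L^2}(\ell^{1/2}),\qquad \Cov(\zeta_i,\varepsilon_i')=0 .
\end{equation}
The last equality holds because $\varepsilon'_i$ is even and $\zeta_i$ is odd in $(W,B)$.

We denote
\[
\Theta=\diag(\gamma_j\ell^{1/2}/\hat g_j),\quad S=\hat G^{-1}\Cov(\varepsilon_1)\hat G^{-1},\quad S_0=\frac{\hat G^{-2}}{k\log n},\quad \tau_*^2=\frac n{2\gamma^2k^2}.
\]

\begin{lem}\label{lem1}
With probability tending to one, the pilot satisfies the following, with deterministic $o(\cdot)$ terms.
\begin{enumerate}
\item[(a)] $\|\Theta-I\|_\op=o(1)$ and $\|\T^{-1}(S+S_0)\T^{-1}-I\|_\op=o(1)$.
\item[(b)] $(\T^2)_{jj}\sim\tau_*^2\Xi_{jj}$ uniformly in $j$, $\tr\T=\tau_*\{\tr\Xi^{1/2}+o(d)\}$, and $\min_a\tau_a^2\gtrsim\tau_*^2/\log n$.
\item[(c)] In the basic model, $\|\T/\tau_*-I\|_\op=o(1)$.
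\end{enumerate}
\end{lem}

\begin{proof}
The vectors $\psi_l(i)=-\sqrt{2/m}\cos\{\pi l(i-\frac12)/m\}$ are orthonormal and orthogonal to constants. Summation by parts gives
\begin{equation}\label{z}
z_l=\sum_{i=1}^m\phi_l(i)\zeta_i+\lambda_l^{1/2}\sum_{i=1}^m\psi_l(i)\varepsilon_i .
\end{equation}
In coordinate $j$, the first sums are i.i.d.\ $N(0,\gamma_j^2\ell)$. For $l\le n^{1/4}$, the second term is $O(n^{\delta-1/4}\ell^{1/2})$ in every $L^q$. A union bound gives the claim on $\Theta$.

Let $\Sigma=\Cov(\varepsilon_1)+I/(k\log n)$. By \eqref{D} and \eqref{eps},
\[
\|\tfrac12\E D_iD_i^\top-\Cov(\varepsilon_1)\|_\op\lesssim d\ell=o(1/(k\log n)).
\]
So the vectors $\Sigma^{-1/2}D_i$ have covariance at most $3I$. By (F1), their squared norms exceed $dn^\delta$ with probability smaller than any power of $n$, and we truncate them there. They are independent along odd $i$ and along even $i$.

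The matrix Bernstein inequality (Tropp, 2012) states that, for independent centred symmetric $d\times d$ matrices with $\|F_i\|_\op\le L$ and $\|\sum\E F_i^2\|_\op\le v$,
\[
\PP\Big(\Big\|\sum F_i\Big\|_\op\ge x\Big)\le2d\exp\{-x^2/(2v+2Lx/3)\}.
\]
For the centred outer products, $L\lesssim dn^\delta$ and $v\lesssim mdn^\delta$. Since $dn^\delta\log d=o(m)$, the matrix in braces in \eqref{T} lies between $(1\pm o(1))\Sigma$. This proves (a).

The leading term in \eqref{eps} has covariance $(R_{jj'}^2/(2k))$, which gives the diagonal of $\T^2$. For $\tr\T$, use the operator monotonicity of the square root and
\[
|\tr\Cov(x)^{1/2}-\tr\Cov(y)^{1/2}|\le(d\,\E\|x-y\|^2)^{1/2},
\]
which follows from the triangle inequality for the nuclear norm. The bound on $\min\tau_a$ follows from $\T^2\succeq S_0$. In the basic model the coordinates of $\varepsilon_i'$ are i.i.d.\ and $\|\Cov(\varepsilon_i'')\|_\op\lesssim d\ell=o(1/k)$, which gives (c).
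\end{proof}

We now condition on a pilot with these properties. Blocks $1,\dots,M$ are then i.i.d., and we rescale $\zeta_i$ and $\varepsilon_i$ by $\hat G^{-1}$. Since $mM/(4\tau_*)\sim K_n$,
\begin{equation}\label{orders}
\tau\asymp\tau_*\sqrt d=o(m),\quad u\asymp\sqrt{\frac dn},\quad \hat s\sim\frac{2\varkappa d}{K_n},\quad \rho^2\sim\Big(\frac{\tr\Xi}d\Big)^{1/2}\frac d{K_n},\quad \hat s\asymp\rho^2 .
\end{equation}
Put
\[
\tilde A=\Theta A\Theta,\qquad \tilde\Gamma=\Theta^2+\tilde A=\Cov(\zeta_i),\qquad V=\|\tilde A\|^2/\sqrt d+\|\W\tilde A\|^2 .
\]
Let $Z_r=\hat A_r-\tilde A$, and let $\CC$ and $\CC'$ be the covariance tensors of $Z_r$ and $\W Z_r$. The indices $a,b,a',b'$ refer to the eigenbasis of $\T$. Define
\[
\CC^*_{ab,a'b'}=\frac{2(\tau_a+\tau_b)}m\big(1_{a=a',\,b=b'}+1_{a=b',\,b=a'}\big).
\]
As an operator on symmetric matrices, $\CC^*F=4(\T F+F\T)/m$. Hence
\begin{equation}\label{Cstar}
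\|\CC^*\|_\op\le8\tau/m,\qquad \|\CC^*\|^2=16\{(d+2)\tau^2+(\tr\T)^2\}/m^2 .
\end{equation}

\begin{lem}\label{lem2}
We have $\E Z_r=0$ and $\|\CC\|/\sqrt d+\|\CC'\|\lesssim(1+V)\tau/m$. If $V\to0$, then $\|\CC-\CC^*\|=o(\tau\sqrt d/m)$.
\end{lem}

\begin{proof}
By \eqref{D}, the $D_i$ are centred, stationary and $1$-dependent, and $\E D_iD_i^\top+2\E\hat C=\tilde\Gamma$. Since $\sum_i\phi_l(i)\phi_l(i+1)=1-\lambda_l/2$, we get $\E z_lz_l^\top=\tilde\Gamma-\lambda_l\E\hat C$. Thus $\E\hat\Gamma_r=\tilde\Gamma$ and $\E Z_r=0$.

\emph{Step 1: the quadratic form.} Let $p_{la}=(1+\lambda_l\tau_a^2)^{-1}$, $\iota_{ab}=\sum_lp_{la}p_{lb}$ and $\kappa_{ab}=\iota_{ab}^{-1}\sum_l\lambda_lp_{la}p_{lb}$. The integrals of $1$ and $x^2$ against $\{(1+\tau_a^2x^2)(1+\tau_b^2x^2)\}^{-1}$ on $(0,\infty)$ are $\pi/\{2(\tau_a+\tau_b)\}$ and $\pi/\{2\tau_a\tau_b(\tau_a+\tau_b)\}$. As $\min\tau_a\to\infty$ and $\tau=o(m)$, comparison of sums with integrals gives, uniformly,
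\begin{equation}\label{sums}
\iota_{ab}\sim\frac m{2(\tau_a+\tau_b)},\qquad \kappa_{ab}\lesssim\frac1{\tau_a\tau_b},\qquad \sum_l\sqrt{p_{la}p_{lb}}\lesssim\iota_{ab}\log m .
\end{equation}
Let $e_i=\T^{-1}(\varepsilon_i-\E\varepsilon_i)$, and let $\xi^a\in\mathbb R^{2m}$ stack $(\zeta_{ia})_{i\le m}$ and $(e_{ia})_{i\le m}$. For each $a$, the vectors $v_{la}=p_{la}^{1/2}(\phi_l,\lambda_l^{1/2}\tau_a\psi_l)$ are orthonormal, with entries at most $\sqrt{2/m}$. By \eqref{est} and \eqref{z},
\begin{equation}\label{Q}
(\hat\Gamma_r)_{ab}=\xi^{a\top}Q_{ab}\xi^b+\kappa_{ab}\hat C_{ab},\qquad Q_{ab}=\iota_{ab}^{-1}\sum_l\sqrt{p_{la}p_{lb}}\;v_{la}v_{lb}^\top .
\end{equation}
Here $\|Q_{ab}\|^2=1/\iota_{ab}$, and all entries of $Q_{ab}$ are $O(m^{-1}\log m)$. The last $m$ columns of $Q_{ab}$ have squared norm at most
\begin{equation}\label{cols}
\iota_{ab}^{-1}\min(1,\kappa_{ab}\tau_b^2)\lesssim\tau_b/m .
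\end{equation}

\emph{Step 2: the covariance of $(\zeta_i,e_i)$.} View this covariance $\Omega$ as an array of $2\times2$ blocks $\Omega_{aa'}$. For a symmetric array $F$ of this kind, let $|F|_0^2$, $|F|_1^2$ and $|F|_2^2$ be the sums of $\|F_{aa'}\|^2$ with weights $1$, $\tau_a$ and $\tau_a\tau_{a'}$. Put
\[
[F]^2=\max\big\{|F|_0^2/d,\ |F|_1^2/(\tau\sqrt d),\ |F|_2^2/\tau^2\big\},
\]
and note that $[F]\lesssim\|F\|_\op$. Write $\Omega=I+E+E'$, where $E'$ consists of $\Cov(e_i)-I$ alone.

By Lemma \ref{lem1}, $\Cov(e_i)-I=-\T^{-1}S_0\T^{-1}+o(1)$ in operator norm. Therefore
\[
[E']\lesssim1,\qquad |E'|_2\le o(\tau)+\sqrt d\,\|S_0\|_\op/\min\tau_a=o(\tau).
\]
The array $E$ has three parts. The part $\Theta^2-I$ has $[\,\cdot\,]=o(1)$. The part $\tilde A$ has $[\,\cdot\,]^2\le V$, because $\tau_a\le\tau$. By \eqref{eps} and Bessel's inequality, the cross-covariance is $\Cov(\zeta_i,e_i)=\tilde\Gamma^{1/2}L$ with
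\[
\|L\|^2\le\E\|\T^{-1}\varepsilon_i''\|^2\lesssim d\log n/\tau_*^2=o(1).
\]
Hence $\|\tilde\Gamma^{1/2}L\|^2=o(1+\|\tilde A\|)$ and $\|\W(\tilde\Gamma^{1/2}L)\|^2=o(1+\|\W\tilde A\|)$. Altogether,
\begin{equation}\label{Om}
[E]^2\lesssim V+o(1),\qquad [\Omega]^2\lesssim1+V .
\end{equation}

\emph{Step 3: the Gaussian case.} If $(\zeta_i,e_i)$ were Gaussian, the first term of \eqref{Q} would have covariance $\BB(\Omega,\Omega)_{ab,a'b'}+\BB(\Omega,\Omega)_{ab,b'a'}$, where
\[
\BB(F,F')_{ab,a'b'}=\tr\big\{Q_{ab}^\top(F_{aa'}\otimes I_m)Q_{a'b'}(F'_{b'b}\otimes I_m)\big\}.
\]
The square of this entry is at most $Cm^{-2}(\tau_a+\tau_b)(\tau_{a'}+\tau_{b'})\|F_{aa'}\|^2\|F'_{bb'}\|^2$. Summing, we obtain
\begin{equation}\label{B}
\|\BB(F,F')\|/\sqrt d+\|\W\BB(F,F')\W\|\lesssim[F][F']\,\tau/m .
\end{equation}
By \eqref{cols}, we also have $\|\BB(F,E')\|\lesssim|F|_0|E'|_2/m=o(\tau\sqrt d/m)[F]$, and likewise for $\BB(E',F)$. So if $V\to0$, bilinearity and \eqref{Om} give $\|\BB(\Omega,\Omega)-\BB(I,I)\|=o(\tau\sqrt d/m)$. Finally, $\BB(I,I)_{ab,a'b'}=1_{a=a',b=b'}/\iota_{ab}$. By \eqref{sums}, both covariance claims hold for the Gaussian quadratic form.

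\emph{Step 4: the general case.} The part of $\xi^{a\top}Q_{ab}\xi^b$ that multiplies variables from different cells has a covariance determined by $\Omega$. What remains are the terms from a single cell and the term $\kappa_{ab}\hat C_{ab}$. Recall \eqref{sums}, and note that $\T^{-1}D_i=\T^{-1}\zeta_i+e_{i+1}-e_i$.

These terms therefore form a bounded number of sums of at most $m$ independent matrices. Each matrix is an entrywise $O(m^{-1}\log m)$ multiple of some $xy^\top$, with $x$ and $y$ among the $\zeta_i$ and $e_i$. By (F1),
\[
\tn{xy^\top}^4=\E\langle x,\bar x\rangle^2\langle y,\bar y\rangle^2\lesssim|\Omega|_0^4,\qquad \tn{\W(xy^\top)}^4\lesssim|\Omega|_2^4/\tau^4 .
\]
By (F3), their centred sum $Z^\circ$ satisfies
\[
\tn{Z^\circ}^2/\sqrt d+\tn{\W Z^\circ}^2\lesssim(1+V)\sqrt d\,m^{-1}\log^2m=o\{(1+V)\tau/m\}.
\]
The same holds in the Gaussian case. By (F3), both covariance claims hold for $\hat\Gamma_r$.

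\emph{Step 5: the diagonal.} Let $\mathcal D$ be the orthogonal projection on matrices that are diagonal in the original basis, so that $Z_r=(I-\mathcal D)(\hat\Gamma_r-\tilde\Gamma)$. Applying $\CC^*$ to the $d$ diagonal matrix units gives $\|\CC^*\mathcal D\|\le8\tau/m$, which is negligible. Moreover, $\tau^2\|\W\mathcal D\|_\op^2$ is the operator norm of the matrix with entries $(\T_{jj'})^2$. This is at most its largest row sum, $\max_j(\T^2)_{jj}\lesssim\tau^2/d$. The claims for $Z_r$ follow from (F3).
\end{proof}

\begin{lem}\label{lem3}
Suppose that $V\to0$, $\|\tilde A\|=O(\rho)$, and $\nu_p\to\nu_p^\infty$ for $2\le p\le N$. Then the variables $[U_p-\tr\{(\Pi\tilde A\Pi)^p\}]/\rho^p$ converge jointly in law to independent $N(0,\nu_p^\infty)$ variables.
\end{lem}

\begin{proof}
We use the method of moments, with all matrices restricted to the range of $\Pi$. Substitute $\hat A_r=\tilde A+Z_r$. The centred $U_p$ is a sum, over nonempty sets of positions, of averages of traces having $Z$'s from distinct blocks at those positions and $\tilde A$ elsewhere.

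Expand a joint moment. A term is specified by the $\mathsf n$ positions that carry a $Z$, and by their partition into $\mathsf c$ classes with a common block. Its weight is $\sim M^{\mathsf c-\mathsf n}$. No class contains two positions of the same trace, and a class of size one gives zero. The expectation is a contraction, as in (F2), of copies of $\tilde A$ and tensors $\E Z^{\otimes s}$. By (F1) and Lemma \ref{lem2},
\[
\|\E Z^{\otimes s}\|^2=\E\langle Z,\bar Z\rangle^s\lesssim\|\CC\|^s\lesssim(M\rho^2)^s .
\]
After normalization, the term is therefore $O(M^{\mathsf c-\mathsf n/2})$, and only pairings survive. In a pairing we may replace $\CC$ by $\CC^*$, by (F2) and Lemma \ref{lem2}.

The tensor $\CC^*/(M\rho^2)$ is half the sum of four terms. Each term joins the two indices of one position to those of its partner by two strands, one carrying $\Pi/\sqrt d$ and the other $\T\Pi/\tau$. Both matrices have $\|\cdot\|\le1$ and $\|\cdot\|_\op\le d^{-1/8}$.

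For each choice of terms, the contraction splits into loops. A loop is the trace of a product of strands and copies of $\tilde A/\rho$. It contains at least two strands, since every trace has a $Z$ and a strand joins different traces. A loop with two factors is at most one in absolute value, and a loop with more factors is $O(d^{-1/8})$.

Hence only configurations whose loops all consist of exactly two strands contribute. They contain no $\tilde A$, and neighbours of paired positions are again paired. So the traces are matched in pairs of equal length $p$, each pair by one of the $2p$ rotations and reflections. Summed over the choice of the strands carrying $\T$, each such matching gives $\tr(\mathcal S^p)/\rho^{2p}$. This is Wick's formula for independent normal variables with variances $\nu_p$.
\end{proof}

\begin{lem}\label{lem4}
Let $P_0,P_1$ be sequences of laws within $o(1)$ in total variation of $Q_0,Q_1$, and let $L=\dd Q_1/\dd Q_0$ satisfy $\limsup\E_{Q_0}L^2\le e^{\bar\mu^2}$. Suppose that a statistic $T$ converges in law to $N(0,1)$ under $P_0$ and to $N(\mu,1)$ under $P_1$, where $0<\mu\le\bar\mu$. Then all tests with $\E_{P_0}\varphi\le\alpha$ satisfy
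\[
\limsup\E_{P_1}\varphi\le\Phi(\mu-z_\alpha)+(e^{\bar\mu^2}-e^{\mu^2})^{1/2}.
\]
\end{lem}

\begin{proof}
Let $f(x)=e^{\mu x-\mu^2/2}$ and $f_h=f\wedge h$. We have
\[
\E_{Q_0}\{L-f_h(T)\}^2=\E_{Q_0}L^2-2\E_{Q_1}f_h(T)+\E_{Q_0}f_h(T)^2 .
\]
As $n\to\infty$ and then $h\to\infty$, the upper limit is at most $e^{\bar\mu^2}-e^{\mu^2}$. Also, $\varphi f_h(T)\le\varphi f(z_\alpha)+\{f_h(T)-f(z_\alpha)\}^+$, so $\limsup\E_{Q_0}\varphi f_h(T)\le\Phi(\mu-z_\alpha)$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

We can now prove the main results.

\begin{proof}[\sc Proof of Theorem \ref{thm1}]
Decompose
\begin{equation}\label{hoef}
U=\|\tilde A\|^2+\frac2M\sum_r\langle\tilde A,Z_r\rangle+\frac1{M(M-1)}\sum_{r\ne s}\langle Z_r,Z_s\rangle .
\end{equation}
The two sums have variances $4\langle\tilde A,\CC\tilde A\rangle/M$ and $2\|\CC\|^2/\{M(M-1)\}$. The same formulas hold for $U'$, with $\W\tilde A$ and $\CC'$. By Lemma \ref{lem2}, $U/\sqrt d+U'$ has mean $V$ and variance at most
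\[
C\{uV(1+V)+u^2(1+V)^2\}.
\]
By Chebyshev's inequality, $\PP(\mathcal E)\to0$ if $A=0$, and $\PP(\mathcal E)\to1$ if $V\ge2u\log d$.

Since $u\log d\to0$, it remains to treat the case $V\to0$. Then Lemma \ref{lem2} and \eqref{Cstar} give $2\|\CC\|^2/M^2\sim\hat s^2$ and $\|\CC\|_\op=o(\|\CC\|)$. So the linear term in \eqref{hoef} has variance $o(\|A\|^2\hat s)$.

Theorem 1 of Hall (1984) states that a degenerate U-statistic with kernel $H$ is asymptotically normal if $\E H_2^2+M^{-1}\E H^4=o\{(\E H^2)^2\}$, where $H_2(x,y)=\E H(Z,x)H(Z,y)$. Here $\E H^2=\|\CC\|^2$ and $\E H_2^2=\tr\CC^4\le\|\CC\|_\op^2\|\CC\|^2$, while $\E H^4\lesssim\|\CC\|^4$ by (F1). With \eqref{orders}, we conclude that
\begin{equation}\label{clt}
U/\hat s=\mu_n\{1+o(1)\}+o_P(\mu_n^{1/2})+\chi_n\qquad\text{whenever }V\to0,
\end{equation}
where $\chi_n$ converges in law to $N(0,1)$. Both claims follow.
\end{proof}

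\begin{proof}[\sc Proof of Proposition \ref{pro1}]
Let $\omega=n^{-1/2}\log n$. With probability tending to one, uniformly in $A$, every $\gamma B^j$ oscillates by at most $\omega$ on every sampling interval. We condition on such a path.

The returns multiplied by $\sqrt n$ are then independent centred normal variables. The logarithm of each standard deviation differs by $O(\omega^2)$ from the average $\vartheta_s^j$ of $\gamma B^j$ over the interval. Replacing it by $\vartheta_s^j$ costs $O(nd\omega^4)=o(1)$ in squared Hellinger distance.

Cut the returns of each asset into groups of length between $k$ and $2k$. We treat one group, and write $k$ for its length. It consists of independent $x_s\sim N(0,e^{2\vartheta_s})$. Let $\vartheta_\bullet$ be the mean of $\vartheta$, let $J$ be the projection orthogonal to constants, and let $\vartheta'=J\vartheta$. Then $\max|\vartheta'_s|\le k\omega$. We simulate $x$ from a normal vector with mean $\vartheta$ and precision matrix
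\begin{equation}\label{prec}
2(1+\eta)I+k^4J .
\end{equation}
By adding noise and splitting, this vector yields three independent variables
\[
G_\bullet\sim N\big(\vartheta_\bullet,\{2(1+\eta)k\}^{-1}\big),\qquad G',G''\sim N(\vartheta',2k^{-4}I).
\]
The signs of the $x_s$ are independent fair coins. It remains to simulate the shares $\pi_s=x_s^2/\|x\|^2$ and the radius $\log\|x\|$.

\emph{Step 1: the shares.} With respect to the Dirichlet law with all parameters $1/2$, the shares have density
\[
\Big(\sum_s\pi_se^{-2\vartheta'_s}\Big)^{-k/2}=1+k\sum_s\pi_s\vartheta'_s+O(k^4\omega^2).
\]
Given $G'$, draw them from the density $1+\sqrt\pi\,k^{-2}\sum_s(k\pi_s-1)\operatorname{sign}(G_s')$, which is positive for large $k$. We have $\sqrt\pi\,k^{-2}\E\operatorname{sign}(G'_s)=\vartheta_s'+O(k^7\omega^3)$ and $k^4\omega\to0$. So the simulated density has the same expansion as the true one. The squared Hellinger error is $O(k^8\omega^4)$.

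\emph{Step 2: the radius.} The variable $\sum_sx_s^2e^{-2\vartheta_s}$ is $\chi_k^2$ and independent of the shares. Hence, given the shares,
\[
\log\|x\|=\tfrac12\log\chi_k^2+\vartheta_\bullet-\tfrac12\log\sum_s\pi_se^{-2\vartheta_s'}
=\tfrac12\log\chi_k^2+\vartheta_\bullet+\sum_s\pi_s\vartheta'_s+O(k^2\omega^2).
\]
This location family has Fisher information $2k$, so dropping the remainder costs $O(k^5\omega^4)$ in squared Hellinger distance. Given the shares, $G_\bullet+\sum_s\pi_sG_s''$ is normal with the required location. Adding noise, we make its variance exactly $v/(2k)$, where $v=1/(1+\eta/2)$.

It remains to turn this normal error into $\frac12\log\chi_k^2$ by adding an independent variable. Let $f_t$ be the $N(0,t)$ density. The density of $\sqrt{k/2}\log(\chi_k^2/k)$ is proportional to
\[
\exp\big\{\tfrac k2\big(1+y\sqrt{2/k}-e^{y\sqrt{2/k}}\big)\big\}.
\]
A Taylor expansion on $|y|\le\log n$ shows that it is within $O(n^{-3})$ in $L^1$ of $\{1+q_k(\partial)\}f_1$. Here $q_k$ is a polynomial of bounded degree with coefficients $O(k^{-1/2})$, and $\partial$ denotes differentiation. This function is the convolution of $f_v$ with $\{1+q_k(\partial)\}f_{1-v}$. The latter is positive on $|y|\le\log n$ and has $L^1$ norm $O(n^{-3})$ outside. Its normalized positive part, suitably shifted and scaled, is the required law.

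Summing over the at most $nd/k$ groups, the error in total variation is
\[
O\{(ndk^7\omega^4)^{1/2}+dn^{-2}\}=o(1).
\]

\emph{Step 3: the weights.} Now remove the conditioning on $B$. We have $\Cov(\vartheta^j,\vartheta^{j'})=(I+A)_{jj'}\Sigma$ for an $n\times n$ matrix $\Sigma$. Let $\Psi$ be the block diagonal matrix formed from \eqref{prec}, and let $y_l$ be the eigenvalues of $\Sigma^{1/2}\Psi\Sigma^{1/2}$. After an invertible linear map free of $A$, the Gaussian data have the law $\bigotimes_lN(0,I+w_lA)$, with $w_l=y_l/(1+y_l)$.

The function $y^2/(1+y)^2$ is Lipschitz. So adding a positive operator changes $\sum w_l^2$ by at most a constant times its trace. The terms $k^4J$ add a positive matrix with trace $O(k^5)=o(\sqrt n)$. Further, $\Sigma/n$ is the compression to step functions of the covariance operator of $\gamma B^1$, whose eigenvalues are $\gamma^2/\{\pi^2(l-\frac12)^2\}$. Compression lowers each eigenvalue, and lowers the trace by $O(1/n)$. Therefore
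\[
\sum_lw_l^2=\sum_{l\ge1}\Big\{1+\frac{\pi^2(l-\frac12)^2}{2(1+\eta)\gamma^2n}\Big\}^{-2}+o(\sqrt n)\sim\frac{\gamma\sqrt{2(1+\eta)n}}4=\sqrt{1+\eta}\,K_n .\qedhere
\]
\end{proof}

\begin{proof}[\sc Proof of Theorem \ref{thm2}]
Since $\varkappa\le1$, Theorem \ref{thm1}, applied at levels just below $\alpha$, gives $\liminf\mathcal P_n\ge\Phi(c/2-z_\alpha)$.

For the converse, take the basic model. Let $A_{jj'}=\pm\theta$ with independent fair signs for $j<j'$, where $\theta^2=c/\{(d-1)K_n\}$. Then $\|A\|^2=cd/K_n$. The largest singular value of such a matrix is $\{2+o_P(1)\}\theta\sqrt d$ (F\"uredi and Koml\'os, 1981). We condition the prior on $\|A\|_\op\le3\theta\sqrt d=O(K_n^{-1/2})$, so that $I+A$ is a correlation matrix.

In the Gaussian model of Proposition \ref{pro1}, the second moment of the likelihood ratio of the mixture is $\E\prod_l\det(I-w_l^2A\bar A)^{-1/2}$. The logarithm of the product is
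\[
\tfrac12\tr(A\bar A)\sum_lw_l^2+\tfrac14\tr(A\bar AA\bar A)\sum_lw_l^4+O(dK_n^{-2})=:T_1+T_2+o(1).
\]
We may now drop the conditioning, at the cost of a factor $1+o(1)$. Since $\cosh x\le e^{x^2/2}$, for fixed $q$ we have
\[
\E e^{qT_1}\le\exp\{q^2(1+\eta)c^2/4+o(1)\}.
\]
Given $A$, $T_2$ is a quadratic form in the signs of $\bar A$. Because $A$ has zero diagonal, both the trace and the norm of its matrix $F$ are $O(K_n\theta^2\|A\|^2)=O(K_n^{-1})$. For such forms, $\E e^{q(T_2-\tr F)}\le e^{Cq^2\|F\|^2}$ whenever $q\|F\|_\op$ is small (Rudelson and Vershynin, 2013, proof of Theorem 1.1). Thus $\limsup\E e^{qT_2}\le1$ for every $q>0$. By H\"older's inequality, the second moment is at most $\exp\{(1+\eta)c^2/4\}+o(1)$. A Markov kernel cannot increase it.

On the support of the prior, Lemma \ref{lem1}(c) gives $V\lesssim\|A\|^2/\sqrt d\to0$. By \eqref{clt}, $U/\hat s$ converges in law to $N(c/2,1)$ under the mixture. Apply Lemma \ref{lem4} with $\mu=c/2$ and $\bar\mu^2=(1+\eta)c^2/4$, and let $\eta\downarrow0$.
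\end{proof}

\begin{proof}[\sc Proof of Theorem \ref{thm3}]
The sets $\mathcal A(c)$ decrease in $c$, and $\mu(c)\to\infty$ as $c\uparrow1$. So it suffices to treat $c<1$. Put $\mathsf m_N^2=\sum_{p=2}^Nc^p/(2p)$. Then $\hat s_N\le\mathsf m_N\uparrow\mu(c)$.

\emph{Step 1: the test.} By Lemma \ref{lem3} and Theorem \ref{thm1}, the asymptotic level of \eqref{test2} is at most $\Phi(-z_\alpha-1/\{N\mu(c)\})+\Phi(-N)$. This is below $\alpha$ for large $N$.

Now let $A\in\mathcal A(c)$. If $V\ge2u\log d$, then $\PP(\mathcal E)\to1$. If $V<2u\log d$ and $\|A\|/\rho\to\infty$, then $\PP(U>N\hat s)\to1$ by \eqref{clt}.

In the remaining case Lemma \ref{lem3} applies. Let $\tilde\beta=\Theta\beta$. The bound on the loadings gives $\|\tilde A-\tilde\beta\tilde\beta^\top\|=o(\|\beta\|^2)$. By the definition of $\Pi$,
\[
\|(I-\Pi)\tilde A(I-\Pi)\|^2\le d^{1/4}\|\W\tilde A\|^2\le2d^{1/4}u\log d=o(\rho^2).
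\]
By \eqref{orders}, $\|\beta\|^2\ge\{1-o(1)\}\sqrt c\,\rho$. Hence $\|\Pi\tilde\beta\|\sim\|\beta\|$, and
\begin{equation}\label{mean}
\tr\{(\Pi\tilde A\Pi)^p\}\sim\|\beta\|^{2p}\ge\{1-o(1)\}c^{p/2}\rho^p .
\end{equation}
So $\Lambda_N$ is asymptotically normal, possibly degenerate, with mean at least $\mathsf m_N^2$ and standard deviation $\hat s_N\le\mathsf m_N$. For large $N$, the limiting power is at least $\Phi(\mathsf m_N-1/(N\mathsf m_N)-z_\alpha)$.

\emph{Step 2: the converse.} Take the basic model, and let $\beta_j=\pm\sqrt\theta$ with independent fair signs $s_j$, where $\theta^2=c/(dK_n)$. Choose $\eta$ so that $c'=c\sqrt{1+\eta}<1$, and put $r_l=w_l\theta$. Then $\max r_l\to0$ and $d\sum r_l^2\to c'$. The Gaussian data of Proposition \ref{pro1} can be written as
\[
\sqrt{r_l}\,s_jf_l+\sqrt{1-r_l}\,\xi_{lj},
\]
with independent standard normal $f_l$ and $\xi_{lj}$. Given $f$, the assets are i.i.d. A Gaussian integral shows that the second moment of the likelihood ratio is the expectation of
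\[
\cosh^d\Big(\sum_l\frac{r_lf_l\bar f_l}{1-r_l^2}\Big)\prod_l(1-r_l^2)^{-d/2}\exp\Big\{-\frac{dr_l^2(f_l^2+\bar f_l^2)}{2(1-r_l^2)}\Big\}.
\]
Since $\Var(d\sum r_l^2f_l^2)=O(K_n^{-1})$, we may condition $f$ on $d\sum r_l^2f_l^2=c'+o(1)$. This changes the mixture by $o(1)$ in total variation. The display is then at most
\[
\exp\Big\{-\frac{c'}2+o(1)+\frac d2\Big(\sum_l\frac{r_lf_l\bar f_l}{1-r_l^2}\Big)^2\Big\}.
\]
Integrating over an unconditioned $\bar f$ bounds the second moment by
\[
e^{-c'/2}(1-c')^{-1/2}+o(1)=e^{\mu(c')^2}+o(1).
\]

By Lemma \ref{lem1}(c), we have $\Pi=I$, $\nu_p\to2p$, $\rho^2\sim d/K_n$ and $V\to0$. Thus $\tr(\tilde A^p)\sim c^{p/2}\rho^p$, as in \eqref{mean}. By Lemma \ref{lem3}, $\Lambda_N/\mathsf m_N$ converges in law to $N(0,1)$ under $H_0$ and to $N(\mathsf m_N,1)$ under the mixture. Apply Lemma \ref{lem4}, and let $N\to\infty$ and $\eta\downarrow0$.
\end{proof}

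\begin{proof}[\sc Proof of Theorem \ref{thm4}]
Write $x=\tilde O(y)$ if, with probability tending to one, $|x|\le n^{C\delta}y$ for all values of the indices, where $C$ is an absolute constant. A superscript $\circ$ marks a quantity computed in the model \eqref{model} from the same $W$ and $B$.

Consider a cell without a jump of $J^j$. The Burkholder--Davis--Gundy inequality, applied after stopping when the log-volatility has moved by one, gives
\[
x_s^j=x_s^{\circ j}+n^{-1/2}b_{t_i}^j+\tilde O(n^{-1}),\qquad x_s^{\circ j}=g_s^j+\tilde O(n^{-1/2})
\]
for the returns multiplied by $\sqrt n/\sigma^j_{t_i}$. With probability tending to one, each asset has at most $n^{\delta/2}$ jumps, and they change $Y_i^j$ by $O(\log n)$ in the cells where they occur. Expanding the logarithm, we get, before rescaling,
\[
Y_i^j-Y_i^{\circ j}=\int_0^{t_i}\tilde b_t^j\,\dd t+\frac{b^j_{t_i}\sum_sg_s^j}{\sqrt n\sum_s(g_s^j)^2}+\varrho_i^j,\qquad \sum_i|\varrho_i^j|=\tilde O(1).
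\]
By symmetry, the middle terms are martingale differences, and they are $O(n^{-1/2})$ in $L^q$. As in \eqref{z}, it follows that
\[
\ell^{-1/2}(z_l-z_l^\circ)=y_l+\lambda_l^{1/2}y_l',\qquad \|y_l'\|=\tilde O(\sqrt d),
\]
where the $y_l$ are the sine coefficients of the sequence $\ell^{-1/2}\int_{t_i}^{t_{i+1}}\tilde b_t\,\dd t$.

By Assumption \ref{asu3}, shifting the odd periodic extension of this sequence by $h$ changes it by $\tilde O(dh/n)$ in squared norm. Parseval's identity with $h\asymp m/L$ gives $\sum_{L\le l<2L}\|y_l\|^2=\tilde O(d/L)$. Hence $\sum_l\|y_l\|=\tilde O(\sqrt d)$.

Also, $\ell^{-1/2}\|D_i-D_i^\circ\|$ has average $\tilde O(\sqrt d)$, while $\ell^{-1/2}(\|D_i\|+\|D_i^\circ\|)=\tilde O(\sqrt{dn})$. So the rescaled averages of products of the $D_i$ in \eqref{T} and \eqref{est} change by $\tilde O(d\sqrt n)$. This is $o(\tau_*^2/\log n)$. The average of $\ell^{-1}\|z_l-z_l^\circ\|^2$ over $l\le n^{1/4}$ is $\tilde O(dn^{-1/4})=o(1)$. Thus Lemma \ref{lem1} holds for the actual pilot. We use this pilot to define $\hat A_r^\circ$. It is independent of the later $D_i^\circ$, so the proof of Theorem \ref{thm1} applies to the $\hat A_r^\circ$.

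In \eqref{est} we have
\[
\|P_l^{1/2}z_l^\circ\|=\tilde O(\sqrt d),\qquad \lambda_l\|P_l\|_\op=\tilde O(n^{-1}),\qquad \sum_l\|P_l\|_\op=\tilde O(\sqrt n).
\]
Hence $\sum_lP_lz_lz_l^\top P_l$ changes by $\tilde O(d)$ in norm. By \eqref{sums}, $\iota_{ab}^{-1}=\tilde O(\sqrt{d/n})$ and $\kappa_{ab}=\tilde O(n^{-1})$. Since $d\le n^{1/8}$, it follows that
\[
\|\hat A_r-\hat A_r^\circ\|=\tilde O(d^{3/2}n^{-1/2})=\tilde O\big(n^{-1/32}\sqrt{u/d}\big).
\]
A covariance operator on $d\times d$ matrices has trace at most $d$ times its norm. So Lemma \ref{lem2} gives
\[
\|\hat A_r^\circ\|^2/\sqrt d+\|\W\hat A_r^\circ\|^2=\tilde O\{V+du(1+V)\}.
\]
Therefore $U/\sqrt d$ and $U'$ change by $\tilde O\{n^{-1/32}(u+V)\}$. For small $\delta$, this is $o(V)$ if $V\ge2u\log d$, and $o(u)$ otherwise. Neither case in the proof of Theorem \ref{thm1} is affected.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

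Baik, J., Ben Arous, G., P\'ech\'e, S., 2005. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. Ann.\ Probab.\ 33, 1643--1697.

Banerjee, D., Ma, Z., 2022. Optimal signal detection in some spiked random matrix models: likelihood ratio tests and linear spectral statistics. Ann.\ Statist.\ 50, 1910--1932.

Bibinger, M., Hautsch, N., Malec, P., Rei\ss, M., 2014. Estimating the quadratic covariation matrix from noisy observations: local method of moments and efficiency. Ann.\ Statist.\ 42, 1312--1346.

Brennan, M., Bresler, G., Huleihel, W., 2018. Reducibility and computational lower bounds for problems with planted sparse structure. Proc.\ 31st Conference on Learning Theory.

Cai, T.T., Ma, Z., 2013. Optimal hypothesis testing for high dimensional covariance matrices. Bernoulli 19, 2359--2388.

Chen, S.X., Zhang, L.-X., Zhong, P.-S., 2010. Tests for high-dimensional covariance matrices. J.\ Amer.\ Statist.\ Assoc.\ 105, 810--819.

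Christensen, K., Liu, W., Liu, Z., Potiron, Y., 2026. The realized copula of volatility. arXiv:2604.15811.

Ding, Y., Engle, R., Li, Y., Zheng, X., 2025. Multiplicative factor model for volatility. J.\ Econometrics 249.

Fan, J., Liao, Y., Yao, J., 2015. Power enhancement in high-dimensional cross-sectional tests. Econometrica 83, 1497--1541.

Feng, X., Jiang, Y., Liu, Z., Meng, Z., 2025. On the realized joint Laplace transform of volatilities with application to test the volatility dependence. arXiv:2503.02283.

F\"uredi, Z., Koml\'os, J., 1981. The eigenvalues of random symmetric matrices. Combinatorica 1, 233--241.

Grama, I., Nussbaum, M., 1998. Asymptotic equivalence for nonparametric generalized linear models. Probab.\ Theory Related Fields 111, 167--214.

Hall, P., 1984. Central limit theorem for integrated square error of multivariate nonparametric density estimators. J.\ Multivariate Anal.\ 14, 1--16.

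Hansen, P.R., Ploberger, W., Tong, C., 2026. Local optimality and rigidity of Frobenius tests for dense high-dimensional covariance alternatives. arXiv:2609.27200.

Hoffmann, M., 2002. Rate of convergence for parametric estimation in a stochastic volatility model. Stochastic Process.\ Appl.\ 97, 147--170.

Janson, S., 1995. Random regular graphs: asymptotic distributions and contiguity. Combin.\ Probab.\ Comput.\ 4, 369--405.

Janson, S., 1997. Gaussian Hilbert Spaces. Cambridge University Press.

Kalnina, I., Tewou, K., 2025. Cross-sectional dependence in idiosyncratic volatility. J.\ Econometrics 249.

Li, J., Todorov, V., Tauchen, G., 2013. Volatility occupation times. Ann.\ Statist.\ 41, 1865--1891.

Onatski, A., Moreira, M.J., Hallin, M., 2013. Asymptotic power of sphericity tests for high-dimensional data. Ann.\ Statist.\ 41, 1204--1231.

Perry, A., Wein, A.S., Bandeira, A.S., Moitra, A., 2018. Optimality and sub-optimality of PCA I: spiked random matrix models. Ann.\ Statist.\ 46, 2416--2451.

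Rei\ss, M., 2011. Asymptotic equivalence for inference on the volatility from noisy observations. Ann.\ Statist.\ 39, 772--802.

Rudelson, M., Vershynin, R., 2013. Hanson--Wright inequality and sub-gaussian concentration. Electron.\ Commun.\ Probab.\ 18, no.\ 82.

Todorov, V., Tauchen, G., 2012. The realized Laplace transform of volatility. Econometrica 80, 1105--1127.

Tropp, J.A., 2012. User-friendly tail bounds for sums of random matrices. Found.\ Comput.\ Math.\ 12, 389--434.

Vetter, M., 2015. Estimation of integrated volatility of volatility with applications to goodness-of-fit testing. Bernoulli 21, 2393--2418.

\endgroup
\end{document}
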